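\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\title{Optimal Complexity of Minimizing\\ Parametric Convex Value Functions\\ in Stochastic Multistage Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

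\begin{document}
\maketitle

\begin{abstract}
In many multistage stochastic problems, a decision taken once and for all (an investment, a day-ahead commitment) acts as a parameter of high dimension, whereas the state has a small dimension~$d$. If the parameter is appended to the state, its dimension enters the exponent of the usual complexity bounds. If the Bellman equation is solved at each step of a descent method, the cost of dynamic programming is multiplied by the number of steps. We prove that, for convex Lipschitz problems, these two costs need only be added. For a fixed horizon and up to logarithms, the optimal number of one-stage problems to solve in order to find an $\eps$-optimal parameter of unrestricted dimension is $\eps^{-d/2}+\eps^{-2}$. For $d\ge4$, minimizing the value function is thus no harder than evaluating it at one point. Our method moves the parameter after every simulated trajectory and has no backward pass. Randomization is essential for $d\ge3$: deterministic algorithms need order $\eps^{-d/2-1}$ one-stage problems, even when the Moreau envelopes of the costs are available.
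\end{abstract}

\section{Introduction}

Many planning problems start with a decision that is never revised, such as the size of a battery or the power profile that a solar plant announces for the next day. This decision is a parameter $p$ of the multistage stochastic problem that follows, and the goal is to minimize the value $\Phi(p)$ of that problem. Le~Franc, Carpentier, Chancelier and De~Lara~\cite{LCCD} call this a \emph{parametric multistage stochastic optimization problem} (PMSOP). In their day-ahead example, the state has dimension $d=2$ and the parameter has dimension $n_p=48$. They compute $\nabla\Phi(p)$ by a backward induction on the state space alone, after a Moreau regularization of the costs if necessary. In their experiments, this is faster than running stochastic dual dynamic programming (SDDP,~\cite{PP}) on the extended state $(x,p)$. Their work raises the question that we answer here: how much does the parameter really cost?

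The literature offers two routes to an $\eps$-optimal parameter. The first is to extend the state. For a fixed horizon, SDDP-type methods need $O(\eps^{-d})$ iterations \cite{Lan,ZS,FL}. For randomly sampled forward passes, Lecl\`ere~\cite{Lec} has recently proved a bound that is polynomial in the horizon, with exponent $d+1$. On the extended state, $d$ becomes $d+n_p$ in these exponents. Dimension-free bounds also exist \cite{LZ,BG,BGLM}, but they grow at least exponentially with the horizon. The second route is to nest two loops, as in~\cite{LCCD}. A subgradient method makes $O(\eps^{-2})$ steps whatever $n_p$, and each step solves the Bellman equation. With the solvers above, this gives the exponent $d+2$. Even an ideal solver would leave a product of order $\eps^{-d/2-2}$, since one evaluation of $\Phi$ can require $\eps^{-d/2}$ one-stage problems (Remark~\ref{rm:eval}).

We show that this product can be avoided. With $T$ denoting the horizon, our contributions are as follows.
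\begin{itemize}
\item[$(i)$] We give a randomized method that finds an $\eps$-optimal parameter by solving $T(T/\eps)^{\max\{d/2,2\}}$ one-stage problems, up to logarithms. The bound depends neither on the dimensions of the parameter and of the control, nor on the number of noise values. The costs may be nondifferentiable, and the parameter may enter the dynamics and the constraints. For the dimensions of the example above, the exponent is~$2$, against $4$ for nested loops and $50$ for the extended state.
\item[$(ii)$] We prove that no algorithm has a better exponent in $\eps$, for any~$d$. For $d\ge4$, the dependence on $T$ is optimal too.
\item[$(iii)$] We prove that deterministic algorithms need order $T(T/\eps)^{d/2+1}$ one-stage problems, even when they may use the Moreau envelopes of~\cite{LCCD}. For $d\ge3$, none of them matches~$(i)$.
\end{itemize}

The method never solves the Bellman equation at the current parameter. At each visited state, two slopes are available: the slope that the previous stage assumed, and the slope that the current stage returns. We adjust a family of cuts so that these two slopes have almost the same empirical distribution when tested against convex functions. One such test function is the Fenchel conjugate of the value function at the optimal parameter, and this yields the result.

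We borrow several tools. Conjugate value functions are used for dual bounds in~\cite{dual}. Sums telescoped along a sampled path appear in~\cite{EMGM,Lec}. A different reduction of control to online learning is given in~\cite{CTBG}. It relies on occupation measures, in which a PMSOP is in general not jointly convex. Our update rule is a betting strategy in the spirit of \cite{VTS,OP}, analyzed by chaining as in \cite{RST,GG}. The exponent $d/2$ is the classical one for approximating convex functions \cite{Dud,Bro}, and our proof of it adapts the Macbeath regions of \cite{ELR,AFM}. For lower bounds, Zhang and Sun~\cite{ZS} obtain the exponent $d/2-1$ for their own algorithm. We use secret sharing by linear codes~\cite{Mas} in $(ii)$, and we adapt the adversary of Woodworth and Srebro~\cite{WS16} in~$(iii)$.

We proceed in four steps. First, in Sect.~\ref{sec:problem}, we formulate the problem and state the main result. Second, in Sect.~\ref{sec:cuts}, we construct and analyze the update rule for cuts. Third, in Sect.~\ref{sec:method}, we derive the optimization method. Finally, in Sect.~\ref{sec:lower}, we prove the lower bounds.

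\subsubsection*{Background Notions and Notations}

\noindent\textit{Constants and geometry.} The letters $c$ and $C$ denote positive constants that depend only on~$d$ and may change from line to line. Norms are Euclidean, and $\B$ is the closed unit ball of $\R^d$. A \emph{simplex} is a relatively open simplex of any dimension from $0$ to~$d$. It is an intersection of at most $2d$ half-spaces, open or closed.

\noindent\textit{Measures.} Random variables of the control problem are in bold. For a signed measure $\nu$ on a finite subset of $\R^d$, we write $\nu(\psi)$ for the integral of a function~$\psi$, and $\bar\nu$ for the integral of the identity. The Dirac mass at $\lambda$ is $[\lambda]$.

\section{Parametric Multistage Problems and Their Complexity}
\label{sec:problem}

We define the class of problems in \S\ref{sec:form} and the unit of work in \S\ref{sec:oracle}. The main result is in \S\ref{sec:main}.

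\subsection{Problem Formulation}
\label{sec:form}

Let $\X\subset\R^d$, with $d\ge1$, and $\Pa\subset\R^{n_p}$ be compact convex subsets of the unit balls, and let $x_0\in\X$. We want to minimize over $p\in\Pa$ the value
\begin{align*}
\Phi(p)=\inf_{\mathbf U_0,\dots,\mathbf U_{T-1}}\ &\E\Big[\sum_{t=0}^{T-1}L_t(\mathbf X_t,\mathbf U_t,\W_{t+1},p)+K(\mathbf X_T,p)\Big],\\
&\mathbf X_0=x_0,\qquad \mathbf X_{t+1}=f_t(\mathbf X_t,\mathbf U_t,\W_{t+1},p),
\end{align*}
where each control $\mathbf U_t\in\R^{n_u}$ is a function of $\W_1,\dots,\W_t$.

\begin{assumption}[white noise]\label{as:noise}
The variables $\W_1,\dots,\W_T$ are independent and finitely supported.
\end{assumption}

\begin{assumption}[convexity and recourse]\label{as:convex}
The function $K$ is convex. For each noise value $w$, the mapping $f_t$ is affine in $(x,u,p)$. The function $L_t$ is convex and lower semicontinuous in $(x,u,p)$, takes values in $]{-}\infty,+\infty]$, and is finite only for $u$ in a compact set. For all $(x,p)\in\X\times\Pa$, there exists an \emph{admissible} control, that is, one with finite expected stage cost. Admissible controls keep the next state in~$\X$.
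\end{assumption}

For $\varphi:\X\to\R$, we define the Bellman operator
\begin{equation}\label{eq:bellman}
\mathcal B_t[\varphi](x,p)=\inf_{u\text{ admissible}}\E\big[L_t(x,u,\W_{t+1},p)+\varphi\big(f_t(x,u,\W_{t+1},p)\big)\big].
\end{equation}
We call \emph{model} a function $\varphi(y)=\max_{\lambda\in\Lambda}\big(\ip{\lambda}{y}-g(\lambda)\big)$, where $\Lambda\subset\B$ is finite and $g:\Lambda\to\R$. The slopes attaining the maximum are \emph{active} at~$y$.

\begin{assumption}[bounded sensitivities]\label{as:lip}
The function $K$, and the functions $\mathcal B_t[\varphi]$ for all models~$\varphi$, are $1$-Lipschitz in $x$ and $1$-Lipschitz in $p$ on $\X\times\Pa$.
\end{assumption}

The value functions are given by $V_T=K$ and $V_t(x;p)=\mathcal B_t[V_{t+1}(\cdot\,;p)](x,p)$. By induction, they are bounded and jointly convex on $\X\times\Pa$. By dynamic programming, $\Phi=V_0(x_0;\cdot)$.

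\begin{remark}
The unit constants are a normalization. With radii $D,R$ and Lipschitz constants $M,G$ for the state and the parameter respectively, a change of units replaces $\eps$ by $\eps/\max\{MD,GR\}$.

The condition on $x$ can be enforced as soon as the functions $V_t(\cdot\,;p)$ are $M$-Lipschitz. As in~\cite{ZS}, one adds a control $x'\in\X$, substitutes it for $x$ in $L_t$ and $f_t$, and charges $M|x-x'|$. This leaves the value functions unchanged. The condition on $p$ holds, for a suitable $G$, when the costs are Lipschitz in $p$ and the admissible controls do not depend on~$p$. Otherwise, it is a bound on the multipliers of the constraints involving~$p$.
\end{remark}

\subsection{The Stage Oracle}
\label{sec:oracle}

Our unit of work is the primal-dual solution of one problem~\eqref{eq:bellman}. This is the work done by SDDP to produce one cut.

\begin{definition}[stage oracle]\label{de:oracle}
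Given $t<T$, $(x,p)\in\X\times\Pa$ and a model $\varphi$, the oracle returns the value of~\eqref{eq:bellman}, a minimizer $u$, and vectors $\lambda\in\R^d$ and $q\in\R^{n_p}$ of norm at most~$1$. For each noise value $w$, it also returns a probability $\alpha_w$ on the slopes active at $y_w=f_t(x,u,w,p)$. Writing $\W=\W_{t+1}$, these objects satisfy
\begin{multline}\label{eq:kkt}
\E\big[L_t(x',u',\W,p')+\ip{\bar\alpha_{\W}}{f_t(x',u',\W,p')}\big]\\
\ge\E\big[L_t(x,u,\W,p)+\ip{\bar\alpha_{\W}}{y_{\W}}\big]+\ip{\lambda}{x'-x}+\ip{q}{p'-p}
\end{multline}
for all $(x',p')\in\X\times\Pa$ and all $u'$. For $t=T$, the oracle returns $K(x,p)$ and a subgradient $(\lambda,q)$ of $K$ on $\X\times\Pa$, with $|\lambda|,|q|\le1$.
\end{definition}

Such answers exist. By Assumption~\ref{as:lip}, infimal convolution with $|x|+|p|$ extends $\mathcal B_t[\varphi]$ from $\X\times\Pa$ to the whole space, so there is a subgradient $(\lambda,q)$ of the required size. The same holds for~$K$. Since $\varphi$ is finite everywhere, the subdifferential sum rule then gives~\eqref{eq:kkt}. The $\alpha_w$ are the multipliers of the cuts.

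Problems where the noise is observed before the decision are included, by taking $u=(u_w)_w$. An oracle call then splits into one problem per noise value.

An algorithm knows $T$, $\X$, $\Pa$, $x_0$, the dynamics and the noise distributions, and it accesses the costs through the oracle. It must succeed whichever valid answers are returned, these being functions of the calls made so far. We say that it \emph{uses Moreau envelopes} if, in any call, it may replace $L_t$ by
\[
L_t^\mu(x,u,w,p)=\inf_{p'\in\R^{n_p}}\Big(L_t(x,u,w,p')+\frac1{2\mu}|p-p'|^2\Big),
\]
and $K$ likewise, for a coefficient $\mu>0$ of its choice.

\subsection{Main Result}
\label{sec:main}

Let $\mathsf N_{\rm ran}(d,T,\eps)$ be the least number of calls with which some randomized algorithm returns $\hat p\in\Pa$ such that $\E\,\Phi(\hat p)-\inf_\Pa\Phi\le\eps$, for every problem satisfying Assumptions \ref{as:noise}--\ref{as:lip}. No restriction is put on $n_p$, on $n_u$ or on the sizes of the noise supports. Let $\mathsf N_{\rm det}(d,T,\eps)$ be the same quantity for deterministic algorithms.

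\begin{theorem}\label{th:main}
For all $d\ge1$, $T\ge1$ and $0<\eps\le c$, we have that
\begin{align}
\mathsf N_{\rm ran}(d,T,\eps)&\le C\,T\,(T/\eps)^{\max\{d/2,2\}}\log^3(T/\eps),\label{eq:up}\\
\mathsf N_{\rm ran}(d,T,\eps)&\ge c\,T\,(T/\eps)^{d/2}+c\,(T/\eps)^2,\label{eq:lowran}\\
\mathsf N_{\rm det}(d,T,\eps)&\ge c\,T\,(T/\eps)^{d/2+1}.\label{eq:lowdet}
\end{align}
For $d\neq4$, the factor $\log^3$ can be replaced by $\log$. The first term of~\eqref{eq:lowran} and the bound~\eqref{eq:lowdet} also hold for algorithms that use Moreau envelopes.
\end{theorem}

The three inequalities are proved in Corollary~\ref{co:up} and in Propositions \ref{pr:ran} and~\ref{pr:det}.

\section{Learning Cuts by Matching Slopes}
\label{sec:cuts}

This section involves neither dynamics nor parameter. In \S\ref{sec:multi}, we decompose a convex function into few simple pieces at each scale. In \S\ref{sec:rule}, we use this decomposition to analyze an update rule for models.

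\subsection{Multiscale Approximation of a Convex Function}
\label{sec:multi}

We need approximations at successive scales whose \emph{differences} are simple.

\begin{lemma}\label{le:multi}
Let $\psi:\R^d\to\R$ be convex and $1$-Lipschitz, and let $Q=[-1,1]^d$. There exist functions $\psi^0,\psi^1,\dots$ on $Q$, with $\psi^0$ constant, such that
\begin{enumerate}
\item $|\psi-\psi^j|\le C2^{-j}$ on $Q$, for all $j\ge0$;
\item for all $j\ge1$, the cube $Q$ has a partition into at most $C2^{jd/2}$ simplices, on each of which $\psi^j-\psi^{j-1}$ is affine.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\lambda\in\R^d$ and $\delta>0$, we set
\[
S_\delta(\lambda)=\{v\in\B:\ \psi(\lambda+v)+\psi(\lambda-v)-2\psi(\lambda)\le\delta\}.
\]
This is a symmetric convex body, and $S_\delta(\lambda)\subset S_{2\delta}(\lambda)\subset2S_\delta(\lambda)$ by convexity. Let $a_\lambda$ be an affine minorant of $\psi$ that is exact at~$\lambda$. The function $\psi-a_\lambda$ is nonnegative and has the same second differences as~$\psi$, so that
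\begin{equation}\label{eq:flat}
0\le\psi-a_\lambda\le\delta\quad\text{on }\lambda+S_\delta(\lambda).
\end{equation}

$\bullet$ First, we compare nearby bodies, omitting the index~$\delta$. Let $\lambda'\in\lambda+\frac12S(\lambda)$ and $v\in\frac12S(\lambda)$. Then $\lambda'\pm v\in\lambda+S(\lambda)$, so~\eqref{eq:flat} bounds the second difference at $\lambda'$ along $v$ by $2\delta$. Hence $v/2\in S(\lambda')$, that is, $S(\lambda)\subset4S(\lambda')$. If $\lambda'\in\lambda+\frac18S(\lambda)$, it follows that $\lambda\in\lambda'+\frac12S(\lambda')$, and we can exchange the two points. Therefore,
\begin{align}
\lambda'\in\lambda+\tfrac18S(\lambda)\ &\Longrightarrow\ \tfrac14S(\lambda)\subset S(\lambda')\subset4S(\lambda),\label{eq:slow}\\
\big(\lambda+\tfrac18S(\lambda)\big)\cap\big(\lambda'+\tfrac18S(\lambda')\big)\ne\emptyset\ &\Longrightarrow\ S(\lambda')\subset16S(\lambda).\label{eq:meet}
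\end{align}

$\bullet$ Second, we prove that, for $\delta\le1$,
\begin{equation}\label{eq:vol}
\int_{2Q}\frac{d\lambda}{\vol S_\delta(\lambda)}\le C\delta^{-d/2}.
\end{equation}
Consider the approximate subdifferential
\[
D(\lambda)=\{x:\ \psi(\lambda+v)\ge\psi(\lambda)+\ip xv-\delta\ \text{ for all }v\}\subset\B,
\]
and set $D'(\lambda)=D(\lambda)+\delta\B$ and $Y=D'(\lambda)-D'(\lambda)$.

Suppose that $(\psi-a_\lambda)(\lambda+v)>\delta$. Then $(\psi-a_\lambda)(\lambda+sv)\ge\delta(s-1)$ for all real~$s$. The Hahn--Banach theorem gives $x\in D(\lambda)$ with $\ip{x-\nabla a_\lambda}{v}=\delta$, and $\nabla a_\lambda$ belongs to $D(\lambda)$ too.

Now let $v\ne0$ belong to $\delta Y^\circ$, where $Y^\circ$ is the polar of~$Y$. Then $|v|\le1/2$, and $|\ip{x-x'}{v}|<\delta$ for all $x,x'\in D(\lambda)$. By the previous paragraph, $(\psi-a_\lambda)(\lambda\pm v)\le\delta$. Thus $\delta Y^\circ\subset S_{2\delta}(\lambda)\subset2S_\delta(\lambda)$. John's ellipsoid theorem gives $\vol Y\cdot\vol Y^\circ\ge c$ and $\vol Y\le C\vol D'(\lambda)$, whence
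\[
1/\vol S_\delta(\lambda)\le C\delta^{-d}\vol D'(\lambda).
\]

To integrate this bound, we use Minty's parametrization~\cite{Min}. Let $\pi$ be the proximal mapping of~$\psi$. For $x\in D(\lambda)$, put $\lambda'=\pi(\lambda+x)$, so that $\lambda+x-\lambda'\in\partial\psi(\lambda')$. Adding the two subgradient inequalities between $\lambda$ and $\lambda'$ gives $|\lambda-\lambda'|^2\le\delta$. As $\pi$ is nonexpansive, $|\lambda-\pi(\lambda+x)|\le2\sqrt\delta$ for all $x\in D'(\lambda)$. The change of variables $(\lambda,x)\mapsto(\lambda,z)$, with $z=\lambda+x$, preserves volume. For $\lambda\in2Q$, we have $|z|\le C$, and for each $z$ the point $\lambda$ lies in a ball of radius $2\sqrt\delta$. Hence $\int_{2Q}\vol D'(\lambda)\,d\lambda\le C\delta^{d/2}$, which proves~\eqref{eq:vol}.

$\bullet$ Third, we cover $Q$ at each level $\delta=2^{-j}$, $j\ge1$. Let $\theta=1/(136d)$. Take a maximal family of points $\lambda_i\in Q$ whose \emph{cores} $\lambda_i+\theta S_\delta(\lambda_i)$ are pairwise disjoint. By~\eqref{eq:slow}, each core contributes at least $(\theta/4)^d$ to~\eqref{eq:vol}, so there are at most $C\delta^{-d/2}$ of them. By maximality and~\eqref{eq:meet}, the sets $\lambda_i+17\theta S_\delta(\lambda_i)$ cover~$Q$. Since $17\theta=1/(8d)$, John's theorem provides closed parallelotopes $\Pi_i$ with
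\[
\lambda_i+17\theta S_\delta(\lambda_i)\subset\Pi_i\subset\lambda_i+\tfrac18S_\delta(\lambda_i).
\]

Each $\Pi_i$ meets at most $C$ parallelotopes of levels $\delta$ and $2\delta$. Indeed, let $S=S_{2\delta}(\lambda_i)$, and let $\lambda'$ be the point associated with such a parallelotope. By~\eqref{eq:meet} at level $2\delta$, we have $\frac1{16}S\subset S_{2\delta}(\lambda')\subset16S$. The core of $\lambda'$ therefore lies in $\lambda_i+3S$ and contains a translate of $\frac{\theta}{32}S$. The cores of one level are disjoint, so there are at most $2(96/\theta)^d$ such points.

$\bullet$ Finally, we set $\psi^0=\psi(0)$. For $j\ge1$, we set $\psi^j=a_{\lambda_i}$ on the cell $Q\cap\Pi_i\setminus\bigcup_{i'<i}\Pi_{i'}$ of level $2^{-j}$. Claim~1 follows from~\eqref{eq:flat}. For claim~2, we cut this cell by the facet hyperplanes of $Q$, of $\Pi_i$, and of the parallelotopes of levels $2^{-j}$ and (if $j\ge2$) $2^{-j+1}$ that meet~$\Pi_i$. There are at most $C$ hyperplanes. The cell is a union of relatively open faces of their arrangement. On each face, membership in every parallelotope of the two levels is constant, so $\psi^j-\psi^{j-1}$ is affine. Barycentric subdivision splits each face into at most $C$ simplices.
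\end{proof}

\subsection{An Update Rule for Models}
\label{sec:rule}

We fix a number of rounds $N\ge3$ and set
\[
\rho(N)=\begin{cases}(\log N/N)^{1/2}&\text{if }d\le3,\\ (\log N)^{3/2}N^{-1/2}&\text{if }d=4,\\ (\log N/N)^{2/d}&\text{if }d\ge5.\end{cases}
\]
Let $\Lambda\subset\B$ be a net of $\B$ with mesh $N^{-\min\{1/2,2/d\}}\le\rho(N)$ and at most $3^dN^2$ points. Let $\mathcal A$ be the family of traces on $\Lambda$ of intersections of at most $2d+1$ half-spaces. Half-spaces have Vapnik--Chervonenkis dimension $d+1$, so Sauer's lemma gives $|\mathcal A|\le(|\Lambda|+1)^{(d+1)(2d+1)}$. Let $\mathcal E=\{\pm2^{-j}:1\le j\le\lceil\log_2N\rceil\}$.

The rule keeps a weight $e^k(A,\beta)$ for each $(A,\beta)\in\mathcal A\times\mathcal E$, starting from $e^1=1/(|\mathcal A||\mathcal E|)$. In round $k$, it announces the model
\begin{equation}\label{eq:model}
\varphi^k(y)=\max_{\lambda\in\Lambda}\big(\ip\lambda y-g^k(\lambda)\big),\qquad g^k=\sum_{A,\beta}\beta\,e^k(A,\beta)\,\mathbf 1_A.
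\end{equation}
It then receives a point $x^k\in\B$, a probability $\alpha^k$ on the slopes of $\varphi^k$ active at~$x^k$, and a slope $\lambda^k\in\B$. With $\hat\lambda^k$ a point of $\Lambda$ closest to $\lambda^k$, the update is
\begin{equation}\label{eq:update}
\nu^k=\alpha^k-[\hat\lambda^k],\qquad e^{k+1}(A,\beta)=e^k(A,\beta)\big(1+\beta\,\nu^k(A)\big).
\end{equation}
Thus, cuts whose slopes are used more often than they are observed get lowered, and those in the opposite situation get raised.

\begin{proposition}\label{pr:match}
For every sequence of inputs as above, and for every convex $1$-Lipschitz function $\psi:\R^d\to\R$, we have that
\begin{equation}\label{eq:match}
\sum_{k=1}^N\Big(\alpha^k(\psi)-\psi(\lambda^k)-\ip{\bar\alpha^k-\lambda^k}{x^k}\Big)\le CN\rho(N).
\end{equation}
\end{proposition}

\begin{proof}
Let $\sigma=\sum_k\nu^k$ and $\tau=\sum_k(\alpha^k+[\hat\lambda^k])$. Then $|\sigma|\le\tau$, $\sigma(\Lambda)=0$ and $\tau(\Lambda)=2N$. Replacing every $\lambda^k$ by $\hat\lambda^k$ changes the left-hand side of~\eqref{eq:match} by at most $2N\rho(N)$. It is therefore enough to bound $\sigma(\psi)-\sum_k\ip{\bar\nu^k}{x^k}$.

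$\bullet$ First, we control the weights. They stay positive because $|\beta\nu^k(A)|\le1/2$. In round $k$, their sum increases by exactly $\nu^k(g^k)$. Every slope $\lambda$ active at $x^k$ satisfies $g^k(\lambda)-g^k(\hat\lambda^k)\le\ip{\lambda-\hat\lambda^k}{x^k}$. Averaging with respect to $\alpha^k$ gives $\nu^k(g^k)\le\ip{\bar\nu^k}{x^k}\le2$. Hence
\begin{equation}\label{eq:wealth}
0<\sum_{A,\beta}e^{N+1}(A,\beta)\le1+\sum_k\ip{\bar\nu^k}{x^k}\le1+2N.
\end{equation}
In particular, $-\sum_k\ip{\bar\nu^k}{x^k}\le1$, and it remains to bound $\sigma(\psi)$.

$\bullet$ Second, we bound $\sigma$ on the sets of~$\mathcal A$. Let $\ell=\log\big((1+2N)|\mathcal A||\mathcal E|\big)$, so that $2\le\ell\le C\log N$. By~\eqref{eq:wealth}, $\sum_k\log(1+\beta\nu^k(A))\le\ell$ for every pair $(A,\beta)$. We have $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, and $\sum_k\nu^k(A)^2\le\tau(A)$. It follows that $\beta\sigma(A)\le\ell+\beta^2\tau(A)$.

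We take $\beta$ with the sign of $\sigma(A)$. If $\tau(A)\le4\ell$, we take $|\beta|=1/2$. Otherwise, we take $|\beta|$ between $\frac12\sqrt{\ell/\tau(A)}$ and $\sqrt{\ell/\tau(A)}$, which is possible since $\ell/\tau(A)\ge1/N$. In both cases,
\begin{equation}\label{eq:sets}
|\sigma(A)|\le3\sqrt{\ell\,\tau(A)}+4\ell,\qquad\forall A\in\mathcal A.
\end{equation}

$\bullet$ Third, we pass from sets to convex functions. Let $A$ be a simplex, and let $a$ be an affine function with $|a|\le\gamma$ on~$A$. Then
\[
a\mathbf 1_A=-\gamma\mathbf 1_A+\int_{-\gamma}^{\gamma}\mathbf 1_{A\cap\{a>s\}}\,ds .
\]
All the sets involved have their traces in $\mathcal A$, so~\eqref{eq:sets} gives $|\sigma(a\mathbf 1_A)|\le3\gamma\big(3\sqrt{\ell\tau(A)}+4\ell\big)$.

Let $j_*$ be the largest integer with $2^{j_*d/2}\le N/\log N$. For $1\le j\le j_*$, we apply the last estimate on each simplex of Lemma~\ref{le:multi}, with $\gamma=C2^{-j}$. These simplices are disjoint, so the Cauchy--Schwarz inequality gives
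\[
|\sigma(\psi^j-\psi^{j-1})|\le C2^{-j}\Big(\sqrt{2^{jd/2}N\log N}+2^{jd/2}\log N\Big)\le C\,2^{j(d/4-1)}\sqrt{N\log N}.
\]
Since $\sigma(\psi^0)=0$ and $|\sigma(\psi-\psi^{j_*})|\le CN2^{-j_*}$, we obtain that
\[
|\sigma(\psi)|\le C\sqrt{N\log N}\sum_{j=1}^{j_*}2^{j(d/4-1)}+CN(\log N/N)^{2/d}.
\]
The sum is at most $C$ if $d\le3$, at most $C\log N$ if $d=4$, and at most $C$ times its last term if $d\ge5$. In each case, the right-hand side is at most $CN\rho(N)$.
\end{proof}

\section{A First-Order Optimization Method Based on Forward Passes}
\label{sec:method}

We describe the method in \S\ref{sec:algo} and prove its rate in \S\ref{sec:rate}. In \S\ref{sec:role}, we explain why the dimension of the parameter plays no role.

\subsection{Description of the Method}
\label{sec:algo}

Each stage $t\in\{1,\dots,T\}$ has its own copy of the rule~\eqref{eq:model}--\eqref{eq:update}, whose model in round $k$ is denoted by $\varphi^k_t$.

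\begin{algorithm}\label{al:main}
For $k=1,\dots,N$, perform the following steps.
\begin{enumerate}
\item Choose $p^k\in\Pa$ as a function of the previous iterations, and set $x_0^k=x_0$.
\item For $t=0,\dots,T-1$, call the oracle at $(t,x_t^k,p^k)$ with the model $\varphi_{t+1}^k$, and get $u_t^k$, $\lambda_t^k$, $q_t^k$ and $(\alpha_w)_w$. Draw an independent sample $w_{t+1}^k$ of $\W_{t+1}$, and set
\[
x_{t+1}^k=f_t(x_t^k,u_t^k,w_{t+1}^k,p^k),\qquad\alpha_{t+1}^k=\alpha_{w_{t+1}^k}.
\]
\item Call the oracle at $(T,x_T^k,p^k)$, and get $\lambda_T^k$ and $q_T^k$.
\item For $t=1,\dots,T$, apply~\eqref{eq:update} at stage $t$ with the input $(x_t^k,\alpha_t^k,\lambda_t^k)$. Return the vector $q^k=\sum_{t=0}^Tq_t^k$.
\end{enumerate}
\end{algorithm}

An iteration makes $T+1$ oracle calls. We denote by $Z^k$ the total cost of its trajectory. Given the previous iterations, the controls $u_t^k$ form a nonanticipative admissible policy for the parameter~$p^k$. Hence
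\begin{equation}\label{eq:primal}
\E\,\Phi(p^k)\le\E\,Z^k .
\end{equation}

\subsection{Convergence Rate}
\label{sec:rate}

The next theorem states that, on average over the iterations, the vectors $q^k$ can be used as subgradients of~$\Phi$, however the parameter moves.

\begin{theorem}\label{th:amortized}
Under Assumptions \ref{as:noise}--\ref{as:lip}, for any choice made in step~1 of Algorithm~\ref{al:main} and for all $p\in\Pa$, we have that
\begin{equation}\label{eq:amortized}
\frac1N\sum_{k=1}^N\E\big[Z^k+\ip{q^k}{p-p^k}\big]\le\Phi(p)+CT\rho(N).
\end{equation}
\end{theorem}

\begin{proof}
We fix $p\in\Pa$ and introduce the conjugates
\[
\psi_t(\lambda)=\sup_{x\in\X}\big(\ip\lambda x-V_t(x;p)\big).
\]
They are finite, convex and $1$-Lipschitz, because $\X\subset\B$. For a slope $\lambda$ and a probability $\alpha$ on~$\Lambda$, we set
\[
a_t(x,\lambda)=\ip\lambda x-\psi_t(\lambda),\qquad a_t(x,\alpha)=\ip{\bar\alpha}{x}-\alpha(\psi_t).
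\]
By the Fenchel--Young inequality, both are at most $V_t(x;p)$ for $x\in\X$.

$\bullet$ First, we consider one call, made at $(t,x,p^k)$ with $t<T$, in the notation of Definition~\ref{de:oracle}. Let $x'\in\X$, let $u'$ be admissible at $(x',p)$, and let $y'_w=f_t(x',u',w,p)$. We combine $V_{t+1}(y'_w;p)\ge a_{t+1}(y'_w,\alpha_w)$ with~\eqref{eq:kkt}, written at the point $(x',u',p)$. This gives
\begin{multline*}
\E\big[L_t(x',u',\W,p)+V_{t+1}(y'_{\W};p)\big]-\ip{\lambda}{x'-x}\\
\ge\E\big[L_t(x,u,\W,p^k)+a_{t+1}(y_{\W},\alpha_{\W})\big]+\ip q{p-p^k}.
\end{multline*}
The right-hand side does not depend on $(x',u')$, and the infimum of the left-hand side over $(x',u')$ is $a_t(x,\lambda)$. Therefore,
\begin{equation}\label{eq:step}
a_t(x,\lambda)\ge\E\big[L_t(x,u,\W,p^k)+a_{t+1}(y_{\W},\alpha_{\W})\big]+\ip q{p-p^k}.
\end{equation}
For $t=T$, the subgradient inequality gives in the same way
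\begin{equation}\label{eq:last}
a_T(x,\lambda)\ge K(x,p^k)+\ip q{p-p^k}.
\end{equation}

$\bullet$ Second, we sum along iteration~$k$. The sample $w_{t+1}^k$ is independent of all that precedes it. Taking expectations in~\eqref{eq:step}--\eqref{eq:last}, summing over $t$, and using $a_0(x_0,\lambda_0^k)\le\Phi(p)$, we get
\[
\E\big[Z^k+\ip{q^k}{p-p^k}\big]\le\Phi(p)+\sum_{t=1}^T\E\big[a_t(x_t^k,\lambda_t^k)-a_t(x_t^k,\alpha_t^k)\big].
\]

$\bullet$ Finally, we sum over~$k$. We have that
\[
a_t(x_t^k,\lambda_t^k)-a_t(x_t^k,\alpha_t^k)=\alpha_t^k(\psi_t)-\psi_t(\lambda_t^k)-\ip{\bar\alpha_t^k-\lambda_t^k}{x_t^k},
\]
and $\alpha_t^k$ is carried by the slopes of $\varphi_t^k$ active at~$x_t^k$. By Proposition~\ref{pr:match}, for each $t$ and each realization of the noise, these terms add up to at most $CN\rho(N)$. This proves~\eqref{eq:amortized}.
\end{proof}

Any online linear optimization method can now be used in step~1. We take projected gradient steps.

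\begin{corollary}\label{co:up}
Let $p^1\in\Pa$ and $p^{k+1}=\mathrm{proj}_\Pa(p^k-\eta q^k)$, with $\eta=2/((T+1)\sqrt N)$. Then $\hat p=\frac1N\sum_kp^k$ satisfies
\begin{equation}\label{eq:rate}
\E\,\Phi(\hat p)-\inf_\Pa\Phi\le\frac1N\sum_{k=1}^N\E Z^k-\inf_\Pa\Phi\le\frac{2(T+1)}{\sqrt N}+CT\rho(N).
\end{equation}
In particular, \eqref{eq:up} holds.
\end{corollary}

\begin{proof}
The first inequality follows from~\eqref{eq:primal} and the convexity of~$\Phi$. For $p\in\Pa$, the projection gives
\[
|p^{k+1}-p|^2\le|p^k-p|^2-2\eta\ip{q^k}{p^k-p}+\eta^2|q^k|^2.
\]
Since $|q^k|\le T+1$ and $|p^1-p|\le2$, we deduce that $\sum_k\ip{q^k}{p^k-p}\le2(T+1)\sqrt N$. With~\eqref{eq:amortized}, this proves the second inequality. Its right-hand side is at most $\eps$ for some $N\le C(T/\eps)^{\max\{d/2,2\}}\log^3(T/\eps)$, and one logarithm is enough if $d\ne4$.
\end{proof}

\begin{remark}
By the middle term of~\eqref{eq:rate}, an iteration drawn uniformly at random provides both a parameter and a policy that are $\eps$-optimal in expectation. Each model has at most $3^dN^2$ cuts. Outside the oracle, the method makes $N$ projections on $\Pa$ and $T\,(CN)^{O(d^2)}+O(TNn_p)$ arithmetic operations, besides simulating the dynamics. This is polynomial for fixed~$d$, but our optimality claims concern oracle calls only.
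\end{remark}

\subsection{Why the Parameter Is Cheap}
\label{sec:role}

The proof never compares $\varphi_t^k$ with $V_t(\cdot\,;p^k)$, and it does not require $q^k$ to be close to $\partial\Phi(p^k)$. The oracle is called at $p^k$, but joint convexity lets us compare its answer with the value functions at one fixed parameter~$p$. In the extended state space, the function equal to $V_t(\cdot\,;p)$ on $\X\times\{p\}$ and to $+\infty$ elsewhere has the conjugate
\[
(\lambda,q)\mapsto\psi_t(\lambda)+\ip qp .
\]
It is the \emph{sum} of a convex function of $d$ variables and of a linear function. The first is learned at the rate $\rho(N)$, and the second at the dimension-free rate $N^{-1/2}$. This is why the two costs add up.

\section{Lower Bounds}
\label{sec:lower}

We treat randomized algorithms in \S\ref{sec:ran} and deterministic ones in \S\ref{sec:det}. In both cases, $\Pa$ is a unit ball, $x_0=0$, and $\X=[-d^{-1/2},d^{-1/2}]^d$. We split $\X$ into $m=n^d$ cubes of side $h=2/(n\sqrt d)$, with centers $r_1,\dots,r_m$. For $x\in\X$, the set
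\[
J(x)=\{j:\ |x-r_j|\le(\sqrt d+1)h\}
\]
has at most $\kappa$ elements, where $\kappa$ depends only on~$d$. Whenever there is noise, it is uniform on $\{1,\dots,m\}$.

\subsection{Randomized Algorithms}
\label{sec:ran}

\begin{proposition}\label{pr:ran}
Inequality~\eqref{eq:lowran} holds. Its first term is also a lower bound for algorithms that use Moreau envelopes.
\end{proposition}

\begin{proof}
For the second term, take all stage costs and the final cost equal to one function $G(p)$, so that $\Phi=(T+1)G$. An oracle call is then a first-order call to~$G$. In high enough dimension, a randomized method needs $c\eta^{-2}$ such calls to minimize, with expected error $\eta$, every convex $1$-Lipschitz function on the unit ball (\cite{NY}, \cite[Theorem~1 and Lemma~4]{WS17}). We apply this with $\eta=\eps/(T+1)$. We now turn to the first term.

$\bullet$ First, we choose a code. Consider a uniformly random subspace of $\mathbb F_2^{m+1}$ of dimension $\lceil m/2\rceil$. A given nonzero vector belongs to it or to its dual with probability at most $2\cdot2^{-m/2}$. For large $m$, at most $2^{0.48m}$ vectors have weight less than $m/10+2$. Hence some subspace and its dual both have minimum weight at least $m/10+2$. Written with signs, it is a set $\mathcal C$ of words $b=(b_0,\dots,b_m)\in\{-1,1\}^{m+1}$ with two properties:
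\begin{itemize}
\item[(a)] distinct words differ in at least $m/10$ of the positions $1,\dots,m$;
\item[(b)] any set of at most $m/10+1$ coordinates of a uniformly random word is uniformly distributed.
\end{itemize}
By (a), for $b\in\mathcal C$ and $u\in\conv\mathcal C$, we have that
\begin{equation}\label{eq:code}
\frac1m\sum_{j=1}^m(1-b_ju_j)\ge\frac1{10}(1-b_0u_0)=\frac1{10}|u_0-b_0|.
\end{equation}
Indeed, the inequality holds for $u\in\mathcal C$, and both of its sides are affine in~$u$.

$\bullet$ Second, we hide a word in a convex function. With $e_1$ the first basis vector, let
\[
F_b(x)=\max_{1\le j\le m}\Big(\ip{r_j}x-\tfrac12|r_j|^2-\tfrac h4b_j\ip{e_1}{x-r_j}\Big).
\]
The $j$-th term equals $\frac12|x|^2+\frac{h^2}{32}-\frac12|x-r_j^b|^2$, where $r_j^b=r_j-\frac h4b_je_1\in\X$. Thus $F_b$ is $1$-Lipschitz, and the maximum is attained by the points $r_j^b$ closest to~$x$. For $x\in\X$, their indices belong to $J(x)$. For $x=r_j+\frac h4se_1$ with $|s|\le1$, the index $j$ attains the maximum.

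$\bullet$ Third, we build the problem. Let $H=\lceil T/2\rceil$, $n_p=H$, $\gamma=h^2/16$, and let $b^1,\dots,b^H$ be words of~$\mathcal C$. For $i=1,\dots,H$, we define two consecutive stages.
\begin{itemize}
\item At stage $2i-2$, the control is $u\in\conv\mathcal C$. Under the noise value $j$, the next state is $y=r_j+\frac h4u_je_1$, and the cost is
\[
\gamma+\tfrac12|r_j|^2-\ip{r_j}y+\gamma\,|\sqrt Hp_i-u_0|.
\]
\item At stage $2i-1$, there is no control, the cost is $F_{b^i}(x)$, and the next state is~$0$. If $2i-1=T$, this cost is the final cost.
\end{itemize}
If $T$ is even, we set $K=0$. Assumptions \ref{as:noise}--\ref{as:lip} hold provided that $\gamma\sqrt H\le1$. Adding the two costs, we get
\[
\Phi(p)=\gamma\sum_{i=1}^H\min_{u\in\conv\mathcal C}\Big(\frac1m\sum_{j=1}^m(1-b^i_ju_j)+|\sqrt Hp_i-u_0|\Big).
\]
By~\eqref{eq:code}, $\Phi(p)\ge\frac\gamma{10}\sum_i|\sqrt Hp_i-b_0^i|$. Moreover, $\Phi$ vanishes at $(b_0^i/\sqrt H)_i\in\Pa$.

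$\bullet$ Finally, we draw the words independently and uniformly. Even stages do not depend on them. A call at an odd stage can be answered by reading the coordinates $b^i_j$, $j\in J(x)$, of a single word. Moreau envelopes change nothing here, since $F_b$ does not depend on~$p$.

After at most $Hm/(20\kappa)$ calls, at least $H/2$ words have had at most $m/10$ coordinates read. By (b), for each of these words, $b_0^i$ is uniform conditionally on all that has been read and on the random choices of the algorithm. Therefore,
\[
\E\,\Phi(\hat p)\ge\frac{\gamma H}{20}=\frac{Hh^2}{320}.
\]
Let $n$ be the largest integer such that $Hh^2>320\eps$. For $\eps\le c$, the integer $m$ is large enough for the code to exist, $\gamma\sqrt H\le80\eps\le1$, and $m\ge c(T/\eps)^{d/2}$. This gives the first term of~\eqref{eq:lowran}.
\end{proof}

\begin{remark}\label{rm:eval}
Take $T=H=1$ in this construction. Then $\Phi(1)=0$ if $b_0=1$, and $\Phi(1)\ge\gamma/5$ otherwise. With at most $m/(10\kappa)$ calls, any estimate of $\Phi(1)$ has expected error at least $\gamma/10$. Evaluating $\Phi$ at one point with accuracy $\eps$ thus requires $c\eps^{-d/2}$ calls, and the same holds for any $T$ by adding trivial stages. For fixed $T$ and $d\ge4$, Algorithm~\ref{al:main} \emph{minimizes} $\Phi$ with the same number of calls, up to logarithms.
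\end{remark}

\subsection{Deterministic Algorithms}
\label{sec:det}

\begin{proposition}\label{pr:det}
Inequality~\eqref{eq:lowdet} holds, even for algorithms that use Moreau envelopes and for problems without controls.
\end{proposition}

\begin{proof}
$\bullet$ First, we define a family of functions of~$p$. Let $s=\lceil h^{-2}\rceil$, and let $v_1,\dots,v_s$ be orthonormal vectors of $\R^{n_p}$, to be chosen later. We set $z_0=1$, $z_i=\sqrt s\,\ip{v_i}p$ for $1\le i\le s$, $z_{s+1}=0$, and $\Delta_i=|z_{i-1}-z_i|$. For $I\subset\{1,\dots,s\}$, let
\[
G_I(p)=\frac1{2s}\max\Big\{\sum_{i\in I}\Delta_i\,,\ \sum_{i=1}^{s+1}\Delta_i-1\Big\}.
\]
These functions are convex and $1$-Lipschitz, and they all vanish at the unit vector $s^{-1/2}\sum_iv_i$. Since $\sum_{i\le s+1}\Delta_i\ge1$, we have that
\begin{equation}\label{eq:close}
0\le G_I-G_\emptyset\le\frac1{2s}\le\frac{h^2}2 .
\end{equation}

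$\bullet$ Second, we build the problem. There is no control, $L_0=0$, and the next state is $r_j$ under the noise value~$j$. At stage $t\in\{1,\dots,T\}$, the cost (final if $t=T$) is
\[
F_t(x,p)=\max_{1\le j\le m}\Big(\ip{r_j}x-\tfrac12|r_j|^2+G_{I_{t,j}}(p)\Big),
\]
for sets $I_{t,j}$ to be chosen later. Assumptions \ref{as:noise}--\ref{as:lip} hold. By~\eqref{eq:close}, for $x\in\X$ and all $p$, the maximum is attained in $J(x)$. For $x=r_j$, it is attained at~$j$. Thus $\Phi$ equals $\frac1m\sum_{t,j}G_{I_{t,j}}$ plus a constant.

Suppose that each $i$ belongs to at least half of the $Tm$ sets $I_{t,j}$. If $p$ is orthogonal to~$v_s$, then $\sum_{i\le s}\Delta_i\ge1$, and so
\begin{equation}\label{eq:gap}
\Phi(p)-\inf_\Pa\Phi\ge\frac T{4s}.
\end{equation}

$\bullet$ Third, we choose the $v_i$ and the $I_{t,j}$ against a given deterministic algorithm. Suppose that it makes at most $s\lfloor Tm/(2\kappa)\rfloor$ calls. We group them into $s$ consecutive rounds of at most $\lfloor Tm/(2\kappa)\rfloor$ calls each. A call at $(t,x,p)$ with $t\ge1$ \emph{touches} the pairs $(t,j)$, $j\in J(x)$.

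At the end of round $i$, we put $i$ in $I_{t,j}$ if and only if $(t,j)$ was not touched during that round. This is the case for at least half of the pairs. We then choose $v_i$ orthogonal to $v_1,\dots,v_{i-1}$ and to all the parameters submitted so far. We also take $v_s$ orthogonal to the output. This is possible if $n_p$ is large enough.

We have to answer a call at $(t,x,p)$ in round $i$ using only earlier choices. For $j\in J(x)$, the function
\[
\tilde G_j=\frac1{2s}\max\Big\{\sum_{l\in I_{t,j},\,l<i}\Delta_l\,,\ \sum_{l<i}\Delta_l+|z_{i-1}|-1\Big\}
\]
is already determined. It is at most $G_{I_{t,j}}$, because $\sum_{l\ge i}\Delta_l\ge|z_{i-1}|$. On the subspace $E_i=\{v_i,\dots,v_s\}^\perp$, which contains~$p$, we have $\Delta_i=|z_{i-1}|$ and $\Delta_l=0$ for $l>i$. As $i\notin I_{t,j}$, the two functions coincide on~$E_i$.

Let $\tilde F$ be defined like $F_t$, with $\tilde G_j$ in place of $G_{I_{t,j}}$ and with the maximum restricted to the fixed set $J(x)$. Then $\tilde F\le F_t$ everywhere, with equality on $\{x\}\times E_i$. The value and a subgradient of $\tilde F$ at $(x,p)$ are therefore valid for~$F_t$. The rest of the answer depends only on the submitted model.

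The same holds for Moreau envelopes. The proximal point of $\tilde F(x,\cdot)$ at $p$ lies in $p+\operatorname{span}\{v_1,\dots,v_{i-1}\}\subset E_i$. Hence $\tilde F^\mu\le F_t^\mu$, with equality at $(x,p)$.

$\bullet$ Finally, the output satisfies~\eqref{eq:gap}. Let $n$ be the largest integer such that $T/(4s)>\eps$. For $\eps\le c$, we have $s\ge cT/\eps$ and $m\ge c(T/\eps)^{d/2}$, and also $m\ge2\kappa$. The algorithm thus fails with $s\lfloor Tm/(2\kappa)\rfloor\ge cT(T/\eps)^{d/2+1}$ calls.
\end{proof}

\section{Conclusion}

We have determined, up to logarithms and for every fixed horizon, how many one-stage problems must be solved to optimize the parameter of a convex PMSOP. The answer is the sum of the cost $\eps^{-d/2}$ of the state and of the cost $\eps^{-2}$ of nonsmooth convex minimization. This supports the proposal of~\cite{LCCD} to keep the parameter out of the state. It also shows that the Bellman equation need not be solved between two updates of the parameter, and that regularization cannot improve the worst-case exponent when $d\ge4$.

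Some questions remain open. We have not determined the exact exponent for deterministic algorithms, and our bounds differ by a factor $T$ when $d\le3$. Our hard instances have large noise supports, and those of \S\ref{sec:ran} have many controls, so better rates may hold on restricted classes. Lastly, the family $\mathcal A$ is too large for practical use, and we report no experiments. Theorem~\ref{th:amortized} uses the update rule only through~\eqref{eq:match}, so any cheaper rule with a bound of that form can take its place.

\end{document}
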